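\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\soft}{\mathrm{soft}}
\newcommand{\nor}{\mathrm{nor}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}
\title{The Exact Recovery Threshold of Nonconvex Robust Matrix Completion and a Continuation Method That Attains It}
\author{Claude}
\date{Autonomous unpublished manuscript}
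\maketitle

\begin{abstract}
Robust low-rank matrix completion (RMC) is often solved by fixing the rank, soft thresholding the residual, and decreasing the threshold to zero. We determine how many observations this approach needs. Consider an $m\times n$ matrix with Gaussian factors of rank $r$. Its entries are sampled at random, and a fraction $\rho$ of them carry independent symmetric outliers of arbitrary size. Let $\delta$ be the ratio of $r(m+n)$ to the number of observations, and let $1-\kappa(\rho)$ be the minimax risk of scalar soft thresholding. For $\log n\ll r\ll n$, the true matrix is a sharp local minimizer of the rank-constrained $\ell_1$ loss if $\delta<\kappa(\rho)$, and is not even stationary if $\delta>\kappa(\rho)$. For $\log^2n\ll r\le e^{o(\sqrt{\log n})}$, we give a polynomial-time continuation method that recovers the matrix for every $\delta<\kappa(\rho)$, without knowing the outlier distribution. For square matrices of these ranks and $\frac23\kappa(\rho)<\delta<\kappa(\rho)$, the convex formulation fails for every value of its weighting parameter. The nonconvex formulation is therefore provably more robust than the convex one.
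\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{obust} matrix completion (RMC) asks for a low-rank matrix when most entries are missing and some of the others are wrong. It arises in collaborative filtering and in background estimation from subsampled video. The classical approach is a convex program that combines the nuclear norm with the $\ell_1$ norm. Large instances are usually solved in factorized form instead.

Huang, Ma and Lai \cite{HML} proposed a factorized formulation over the Grassmann manifold. Their method, AManPGC, alternates soft thresholding with gradient steps and applies continuation to the threshold. They proved convergence to stationarity for a fixed threshold. In experiments with Gaussian factors and $10\%$ or $20\%$ random outliers they observed recovery of the true matrix, and they suggested that the nonconvex formulation is more robust than the convex one. This raises three questions. When can continuation end at the true matrix? Can the true matrix then be found efficiently? Does this happen in a regime where the convex program fails?

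In this paper we answer these questions for the random model of those experiments, at growing rank. The answer to the first is an explicit curve. With $10\%$ outliers the critical number of observations is about $1.49\,r(m+n)$, and with $20\%$ it is about $2.05\,r(m+n)$. The answer to the other two is yes. Our algorithm is not AManPGC itself. It keeps soft thresholding and continuation, but arranges the early iterations as message passing on the graph of observed entries.

Section \ref{sec:form} reviews related work and describes our results. Section \ref{sec:geo} sets up the geometry and the initialization. Section \ref{sec:alg} presents the continuation method, Section \ref{sec:conv} states the lemmas and theorems, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}
\subsection{Related Work}
Let $\Omega$ be the set of observed positions of $M\in\R^{m\times n}$, and let $\cP_\Omega$ set all other entries to zero. The convex formulation is
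\be\label{convex}
\min_X\ \|X\|_*+\gamma\|\cP_\Omega(X-M)\|_1 .
\ee
For incoherent matrices it corrects a constant fraction of random outliers from $O(nr\log^2n)$ entries \cite{CLMW,Li}. The formulation of \cite{HML} is
\be\label{HMLmodel}
\min_{U,V,S}\ \tfrac12\|\cP_\Omega(UV^\top+S-M)\|_F^2+\tfrac{\lambda^2}{2}\|\cP_{\bar\Omega}(UV^\top)\|_F^2+\gamma\|\cP_\Omega(S)\|_1,
\ee
where $U$ represents a point of the Grassmann manifold, $V\in\R^{n\times r}$, and $\lambda$ is tiny. As $\gamma\to0$ and $\lambda^2/\gamma\to0$, it becomes
\be\label{l1}
\min_{\mathrm{rank}(X)\le r}\ \Phi(X):=\|\cP_\Omega(X-M)\|_1,
\ee
which is also the model behind LMaFit \cite{SWZ}.

The guarantees for nonconvex RMC in \cite{CGJ,WW} need a sample size superlinear in $r$ and an outlier fraction $O(1/r)$. Sharpness of the factorized $\ell_1$ loss is known under restricted isometry conditions \cite{LZSV,CCD}, which entrywise sampling violates. It was recently proved for fully observed matrices with randomly placed outliers \cite{GLM}. Without outliers, order $nr\log n$ entries suffice under incoherence \cite{Hariri}, and nonconvex methods come close to this \cite{CLY}. None of these results locates a phase transition.

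Exact phase diagrams for Bayesian matrix completion and robust PCA with known priors were predicted by nonrigorous methods in \cite{KKMSZ}; see also \cite{PSC}. For sparse vectors and Gaussian measurements, the $\ell_1$ transition is the Donoho--Tanner curve \cite{DT,DMM,ALMT}. We show that the same curve governs \eqref{l1}. This does not follow from universality for independent entries \cite{BLM}, since the relevant Jacobian is sparse, repeats each Gaussian variable many times, and has a kernel of dimension at least $r^2$.

We borrow several ideas. Messages on the edges of the sampling graph were used for least squares completion in \cite{GM}, and our update at a vertex is an instance of generalized approximate message passing (AMP) \cite{Rangan}. Path-counting and nonbacktracking spectral methods appear in \cite{Mas,SKZ,BCN}. Following a spectral method with local message passing is the strategy of \cite{MNS}. Transferring AMP between ensembles through graph moments follows \cite{BLM,WZF}, and geometrically decreasing steps for sharp problems go back to \cite{Goffin}.

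\subsection{Our setting and contributions}
\begin{assumption}[Random model]\label{model}
We observe $M=X^*+S^*$ on $\Omega$, where $X^*=U^*V^{*\top}$. The entries of $U^*\in\R^{m\times r}$ and $V^*\in\R^{n\times r}$ are standard normal. Each position is in $\Omega$ with probability $p$. The entries of $S^*$ have a common symmetric law, which may depend on $n$, with $\PP(S^*_{ij}\ne0)=\rho\in(0,1)$. All these variables are independent. As $n\to\infty$, $\rho$ is fixed, $\log n\ll r\ll n$, and
\[
r/(pn)\to\delta_1\in(0,\infty),\qquad r/(pm)\to\delta_2\in(0,\infty).
\]
\end{assumption}
Thus $\delta:=\delta_1+\delta_2$ is the limit of $r(m+n)/|\Omega|$. Let $\clip_\gamma$ be the projection onto $[-\gamma,\gamma]$ and $\soft_\gamma(y)=y-\clip_\gamma(y)$, both applied entrywise. With $\zeta\sim N(0,1)$, define
\be\label{kappa}
\kappa=\kappa(\rho):=1-\min_{\alpha\ge0}\big\{\rho(1+\alpha^2)+(1-\rho)\E\,\soft_\alpha(\zeta)^2\big\}.
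\ee
Our contributions are as follows.
\begin{enumerate}
\item Formulations \eqref{HMLmodel} and \eqref{l1} have a sharp transition at $\delta=\kappa(\rho)$ (Theorem \ref{thm1}).
\item For $\log^2n\ll r\le e^{o(\sqrt{\log n})}$, a polynomial-time algorithm recovers $X^*$ whenever $\delta<\kappa(\rho)$ (Theorem \ref{thm2}). Since $\kappa(\rho)>0$, every outlier fraction below one is covered.
\item The convex program \eqref{convex} fails on an explicit part of this region (Theorem \ref{thm3}).
\end{enumerate}

From now on $\alpha$ is the minimizer in \eqref{kappa}. Its optimality condition and Gaussian integration by parts give
\be\label{alpha}
\rho\alpha=(1-\rho)\E|\soft_\alpha(\zeta)|,\qquad
\kappa=(1-\rho)\PP(|\zeta|\le\alpha)=\rho\alpha^2+(1-\rho)\E\,\clip_\alpha(\zeta)^2 .
\ee
Hence, if $s$ is independent of $\zeta$, $\PP(s\neq0)\le\rho$ and $0\le\tau\le\tau_0$, then
\be\label{worst}
\PP(|s+\tau\zeta|\le\alpha\tau_0)\ge\kappa,\qquad \E\,\clip_{\alpha\tau_0}(s+\tau\zeta)^2\le\kappa\tau_0^2 .
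\ee

\textbf{Notation.} ``W.h.p.'' means with probability tending to one. Constants $c,C$ do not depend on $n$ or on the outlier magnitudes. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_{2,1}$ and $\|\cdot\|_{2,\infty}$ for the sum and the maximum of the row norms. For $h\in\R^r$, $\nor(h)=\sqrt r\,h/\|h\|$, with a uniformly random direction if $h=0$.

\section{Geometry and Initialization}\label{sec:geo}
\subsection{Geometry at the True Matrix}
We view $\Omega$ as a bipartite graph on the rows and columns. A vertex $w$ carries a latent vector $\xi_w$, which is a row $u_i$ of $U^*$ or a row $v_j$ of $V^*$. Its mean degree is $d_w\in\{pn,pm\}$, and $\delta_w=\lim r/d_w$. The rows of the matrix $\Xi_w$ are the latent vectors of the neighbors of $w$.

A pair $x=(A,B)$ is identified with the $(m+n)\times r$ matrix that stacks $A$ on $B$. The tangent vectors of the rank-$r$ manifold at $X^*$ are $T(x)=AV^{*\top}+U^*B^\top$. We have $T(x)=0$ exactly when $x=(U^*G,-V^*G^\top)$ for some $G\in\R^{r\times r}$. Put
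\[
Jx=\cP_\Omega T(x),\qquad \|T\|_\circ=\min\{\|x\|_{2,1}:T(x)=T\}.
\]
Let $\sigma=\mathrm{sign}(S^*)$. Let $\cB$ be the set of matrices $Z$ supported on $\Omega$ with $|Z_e|\le1$, and with $Z_e=\sigma_e$ at observed outliers. The directional derivative of $\Phi$ at $X^*$ is
\be\label{D}
D(T)=\sum_{e\in\Omega,\,\sigma_e=0}|T_e|-\sum_{e\in\Omega}\sigma_eT_e=\max_{Z\in\cB}\,-\langle Z,T\rangle .
\ee
Row $w$ of $J^\top Z$ is $\Xi_w^\top z_w$, where $z_w$ lists the entries of $Z$ on the edges at $w$.

Since $\log n\ll r\ll n$, standard tail bounds give the following w.h.p. Every vertex has degree $(1+o(1))d_w$, outlier fraction $\rho+o(1)$, $\|\xi_w\|^2=(1+o(1))r$ and $\|\Xi_w\|\le C\sqrt r$. The matrices $U^{*\top}U^*/m$ and $V^{*\top}V^*/n$ are $I+o(1)$. In particular
\be\label{Jbound}
\|Jx\|_F\le C\sqrt r\,\|x\|_F,\qquad \|Jx\|_1\le Cr\|x\|_{2,1}.
\ee

\subsection{The Initialization}
Suppose $\delta<\kappa$, and fix $\eps_0>0$ with $\delta<(1-\eps_0)\kappa$. Let $L=\lceil\log n\rceil+1$. By sampling from the conditional law given $\Omega$, we write $\Omega$ as a union of independent, possibly overlapping, Bernoulli sets. These are a main set $\Omega_0$ of rate $(1-\eps_0)p$, a seed set $\Omega_{\rm s}$ of rate $\eps_0p/2$, and sets $\Omega_1,\dots,\Omega_L$ of a common rate $p_1\sim\eps_0p/(2L)$. Put $y_e=M_e/\sqrt r$ and $\phi_e=\clip_\alpha(y_e)$.

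A power method that uses a fresh set $\Omega_l$ at each step would be far too noisy. Algorithm \ref{alg:init} therefore multiplies by a path matrix of $\Omega_0$ after each step. This matrix preserves the signal and damps independent noise.

\begin{algorithm}[ht]
\caption{Seeds}\label{alg:init}
\begin{algorithmic}[1]
\STATE Input: an odd integer $t=\Theta(\log r)$.
\STATE Form $P\in\R^{n\times m}$, where $P_{ji}$ is the sum of $\prod_{e\in\text{path}}\phi_e$ over the paths of length $t$ in $\Omega_0$ from column $j$ to row $i$.
\STATE Let $Q\in\R^{n\times r}$ hold the top $r$ left singular vectors of $P\cP_{\Omega_L}(\phi)\cdots P\cP_{\Omega_1}(\phi)$.
\STATE Output: $a_j=\nor(\sqrt n\,Q_{j\cdot}+g_j)$ for each column $j$, with independent $g_j\sim N(0,I_r)$.
\end{algorithmic}
\end{algorithm}

\section{Message Passing with Continuation}\label{sec:alg}
Given estimates of its neighbors' latent vectors, a vertex faces a robust regression problem. Algorithm \ref{alg:local} treats it by alternating soft thresholding with a corrected gradient step. The input $q$ is a lower bound on the squared correlation of the incoming estimates with the truth. We set $\beta_w=(1-\eps_0)\kappa/\delta_w$, so the row and column values satisfy
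\be\label{beta}
1/\beta_1+1/\beta_2<1 .
\ee

\begin{algorithm}[ht]
\caption{Update at a vertex $w$}\label{alg:local}
\begin{algorithmic}[1]
\STATE Input: vectors $a_k$ of norm $\sqrt r$, the observations $y_k$ on the corresponding edges, and $q\in(0,1)$.
\STATE Let $W$ have rows $a_k^\top/\sqrt r$. Set $x^0=0$, $z^{-1}=0$, $b_0=q_0=0$.
\FOR{$j=0,\dots,j_{\max}-1$}
\STATE $\theta_j=\sqrt{qq_j}$ and $\gamma_j=\alpha(1-\theta_j^2)^{1/2}$
\STATE $e^j=y-\theta_j(Wx^j-b_jz^{j-1})$, \ $s^j=\soft_{\gamma_j}(e^j)$, \ $z^j=e^j-s^j$
\STATE $h=W^\top z^j+\theta_jr^{-1}\#\{k:s_k^j=0\}\,x^j$, \ $x^{j+1}=\nor(h)$, \ $b_{j+1}=\sqrt r/\|h\|$ (zero if $h=0$)
\STATE $q_{j+1}=\beta_wq/(\beta_wq+1-qq_j)$
\ENDFOR
\STATE Output: $x^{j_{\max}}$ and $q_{j_{\max}}$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:main} runs a constant number of rounds of these updates to get a pair $(U^0,V^0)$. It then runs alternating proximal gradient continuation on \eqref{HMLmodel} with $\lambda=0$, inside the convex set
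\[
\cC=\big\{(U,V):\ U^{0\top}(U-U^0)=0,\ \ \|(U,V)-(U^0,V^0)\|\le\sqrt{\eta n},\ \ \|(U,V)\|_{2,\infty}\le2\sqrt r\big\}.
\]
The linear constraint is the standard chart of the Grassmann manifold at $U^0$.

\begin{algorithm}[ht]
\caption{Message passing with continuation for RMC}\label{alg:main}
\begin{algorithmic}[1]
\STATE Input: constants $\eta$, $q^{(1)}$, $j_{\max}$, $k_{\max}\ge3$, and the seeds $a_j$ from Algorithm \ref{alg:init}.
\STATE Round 1: each row $i$ sends $\nor(\sum_{j:(i,j)\in\Omega_{\rm s}}\phi_{ij}a_j)$ to its neighbors in $\Omega_0$.
\FOR{$k=2,\dots,k_{\max}$}
\STATE The active vertices are the columns if $k$ is even and the rows if $k$ is odd.
\STATE For each active $w$ and each neighbor $w'$ in $\Omega_0$, run Algorithm \ref{alg:local} with $q=q^{(k-1)}$ on the messages that $w$ received from neighbors other than $w'$. Send the output vector to $w'$, and call the output number $q^{(k)}$.
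\ENDFOR
\STATE In the last two rounds, also run Algorithm \ref{alg:local} on all the messages at each active vertex. The outputs are the rows of $(U^0,V^0)$. Set $\gamma_0=1$.
\FOR{$k=0,1,\dots$}
\STATE $S^k=\soft_{\gamma_k}(\cP_\Omega(M-U^kV^{k\top}))$ and $E^k=\cP_\Omega(U^kV^{k\top}+S^k-M)$
\STATE $(U^{k+1},V^{k+1})=\mathrm{Proj}_\cC\big((U^k,V^k)-n^{-2}(E^kV^k,E^{k\top}U^k)\big)$
\STATE $\gamma_{k+1}=(1-n^{-4}/8)\gamma_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
When $\log r=o(\sqrt{\log n})$, Algorithm \ref{alg:init} enumerates $n^{1+o(1)}$ paths w.h.p. The projection is a semidefinite program, and any point of $\cC$ within $n^{-2}\gamma_k/8$ of the exact projection may be used. We count real arithmetic operations and have not optimized the exponents.
\end{remark}

\section{Phase Transition and Convergence Analysis}\label{sec:conv}
Assumption \ref{model} holds throughout this section. The first lemma locates the transition in an averaged sense. The second turns this into an exact inequality.

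\begin{lemma}\label{lem:amp}
If $\delta<\kappa$, then $\min_{Z\in\cB}\|J^\top Z\|_F^2/(nr^2)\to0$ in probability. If $\delta>\kappa$, then w.h.p.\ $D(T)<0$ for some tangent vector $T$.
\end{lemma}
\begin{proof}See Appendix \ref{app:amp}.\end{proof}

\begin{lemma}\label{lem:sharp}
If $\delta<\kappa$, there is $c>0$ such that w.h.p.\ $D(T)\ge cr\|T\|_\circ$ for all tangent vectors $T$.
\end{lemma}
\begin{proof}See Appendix \ref{app:sharp}.\end{proof}

\begin{theorem}[Phase transition]\label{thm1}
The following statements hold w.h.p.
\begin{enumerate}
\item If $\delta<\kappa(\rho)$, then $X^*$ is a sharp local minimizer of \eqref{l1}. That is, for some $c_n>0$, $\Phi(X)-\Phi(X^*)\ge c_n\|X-X^*\|_F$ for all feasible $X$ near $X^*$.
\item If $\delta>\kappa(\rho)$, then \eqref{l1} has a first-order descent direction at $X^*$. Moreover, no sequence of stationary points of \eqref{HMLmodel} with $\gamma\to0$ and $\lambda^2/\gamma\to0$ has $UV^\top\to X^*$.
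\end{enumerate}
\end{theorem}
\begin{proof}
By convexity, $\Phi(X)-\Phi(X^*)\ge D(X-X^*)$. For feasible $X$ near $X^*$, the difference $X-X^*$ is a tangent vector plus $O(\|X-X^*\|_F^2)$. Lemma \ref{lem:sharp} now gives part 1.

The descent direction in part 2 comes from Lemma \ref{lem:amp}. At a stationary point of \eqref{HMLmodel} where $X=UV^\top$ has rank $r$, the matrix $\clip_1(\cP_\Omega(M-X)/\gamma)-(\lambda^2/\gamma)\cP_{\bar\Omega}(X)$ is orthogonal to the tangent space at $X$. If $X\to X^*$, a subsequence of these matrices tends to some $Z\in\cB$ with $J^\top Z=0$. Then \eqref{D} gives $D\geq0$ on the tangent space, a contradiction.
\end{proof}

The algorithm needs a narrower range of ranks.

\begin{assumption}[Rank]\label{rank}
$r/\log^2n\to\infty$ and $\log r=o(\sqrt{\log n})$.
\end{assumption}

\begin{definition}[$\eta$-accurate pair]
A pair $(U^0,V^0)$ is $\eta$-accurate if its rows have norm $\sqrt r$, $\|U^0a\|_6^6\le20m$ for all unit $a\in\R^r$, and $\|(U^0,V^0)O-(U^*,V^*)\|\le\eta\sqrt n$ for some orthogonal $O$.
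\end{definition}

\begin{lemma}\label{lem:local}
Let $\delta<\kappa$ and let Assumption \ref{rank} hold. For a small enough constant $\eta>0$, w.h.p.\ the last loop of Algorithm \ref{alg:main}, started from any $\eta$-accurate pair, satisfies $\|U^kV^{k\top}-X^*\|_F\le n^3\gamma_k$ for all $k$.
\end{lemma}
\begin{proof}See Appendix \ref{app:local}.\end{proof}

Under Assumption \ref{rank}, the neighborhood of radius $O(\log r)$ of a given vertex is w.h.p.\ a tree. The \emph{tree model} is the Galton--Watson tree whose numbers of $\Omega_0$-children and $\Omega_{\rm s}$-children are independent Poisson variables with the corresponding mean degrees. Its latent vectors and outliers are independent.

\begin{lemma}\label{lem:seed}
Let $\delta<\kappa$ and let Assumption \ref{rank} hold. There is $c_0>0$ such that, for every constant $K$, one can choose $t$ and couple the seeds to vectors $a_j^\circ$ of norm $\sqrt r$ with the following properties.
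\begin{enumerate}
\item W.h.p., for some orthogonal $O$, we have $O^\top a_j=a_j^\circ$ for all but $nr^{-K}$ columns.
\item Each $a_j^\circ$ is a function of an independent Gaussian vector and of the radius-$t$ neighborhood of $j$ in $\Omega_0$, including its latent vectors and outliers.
\item In the tree model, the law of $(v_j,a_j^\circ)$ is invariant under a common orthogonal map, and $\liminf\E\cos\angle(v_j,a_j^\circ)\ge c_0$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:seed}.\end{proof}

\begin{lemma}\label{lem:mp}
Under the same hypotheses, for every $\eta>0$ there are $q^{(1)},j_{\max},k_{\max},t$ for which $(U^0,V^0)$ is $\eta$-accurate w.h.p.
\end{lemma}
\begin{proof}See Appendix \ref{app:mp}.\end{proof}

Lemmas \ref{lem:local} and \ref{lem:mp} together prove our main algorithmic result.

\begin{theorem}[Recovery up to the threshold]\label{thm2}
Let Assumptions \ref{model} and \ref{rank} hold and let $\delta<\kappa(\rho)$. Algorithm \ref{alg:main}, with constants that depend only on $(\rho,\delta_1,\delta_2)$, satisfies w.h.p.
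\[
\|U^kV^{k\top}-X^*\|_F\le n^3(1-n^{-4}/8)^k\qquad\text{for all }k\ge0 .
\]
It therefore reaches any accuracy $\epsilon$ in time polynomial in $n$ and $\log(1/\epsilon)$.
\end{theorem}

\begin{remark}
An upper bound on the outlier fraction can be used in place of $\rho$. Indeed, \eqref{worst} only needs an upper bound, and removing outliers only increases $D$.
\end{remark}

\begin{theorem}[Separation from the convex program]\label{thm3}
Let Assumption \ref{model} hold with $r\ll n^{1/4}$, $\delta<\kappa$ and
\be\label{sep}
\frac{\delta_2}{\kappa-\delta_1}+\frac{\delta_1}{\kappa-\delta_2}>1 .
\ee
Then w.h.p.\ there is no $\gamma>0$ for which $X^*$ minimizes \eqref{convex}.
\end{theorem}
\begin{proof}See Appendix \ref{app:convex}.\end{proof}

The left side of \eqref{sep} tends to $2$ as $\delta\uparrow\kappa$, so the separation occurs at every aspect ratio. For square matrices, \eqref{sep} reads $\delta>\frac23\kappa$. We do not claim that this constant is sharp.

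\section{Conclusion}\label{sec:concl}
For Gaussian factors of growing rank, the rank-constrained $\ell_1$ formulation of RMC has a sharp transition at $\delta=\kappa(\rho)$. Continuation reaches it in polynomial time, and the convex program does not. The threshold belongs to the $\ell_1$ formulation, and other losses may go further. It remains open whether Theorem \ref{thm2} extends to all $r\ll n$, and whether AManPGC itself attains the threshold.

\appendices
\section{Proof of Lemma \ref{lem:amp}}\label{app:amp}
The proof is unchanged if the outlier probability merely converges to $\rho$. Let $\tilde J$ be the matrix of $J$ with the columns of vertex $w$ divided by $\sqrt{d_w}$. Its rows are indexed by edges and its columns by \emph{coordinates} $(w,k)$, $k\le r$. The entry at $(e,(w,k))$ is $\xi_{w',k}/\sqrt{d_w}$ if $e=\{w,w'\}$, and zero if $w\notin e$. By \eqref{Jbound}, $\|\tilde J\|\le C$. Put $N=pmn$ and $K=\tilde J\tilde J^\top$.

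\textbf{Step 1: graph moments.} Give each edge the label $(\sigma_e,g_e^0)$, with independent standard normal $g^0_e$. For a fixed connected multigraph $H$, with loops allowed, and polynomials $F_h$, let
\[
t_H(K)=\frac1N\sum_{e:V(H)\to\Omega}\ \prod_{hh'\in E(H)}K_{e(h)e(h')}\prod_{h\in V(H)}F_h(\sigma_{e(h)},g^0_{e(h)}).
\]
We claim that $t_H$ has the same limit in probability when $\tilde J$ is replaced by an $N\times\delta N$ matrix with independent $N(0,1/N)$ entries.

Expand each entry of $K$ over coordinates and group the terms by coincidences. Each group is described by a connected bipartite multigraph $\Gamma$ with $b$ edge nodes, $q'$ coordinate nodes and $2l$ links. A link stands for an entry of $\tilde J$, and every coordinate node has even degree. The sum runs over injective assignments of edges and coordinates to the nodes. The labels contribute the same factor to both expectations, so we omit them. In the Gaussian case, the usual Wishart moment count gives the limit $\delta^{q'}$ if $\Gamma$ is a tree with all links doubled, and zero otherwise.

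For $\tilde J$, classify the assignments up to permutations of rows, columns and indices $k$. Suppose that a class uses $a$ vertices and $q\le q'$ indices. Its $b$ edges form a connected graph, so $b\ge a-1$. Its contribution to the expectation is
\be\label{count}
O(N^{-1}n^ap^br^{q-l})=O(p^{\,b-a+1}r^{\,a+q-2-l}).
\ee
Form a graph $\Lambda$ on these vertices and indices by joining $w'$ to $k$ whenever $\xi_{w',k}$ occurs. A nonzero expectation requires each variable to occur at least twice, so $\Lambda$ has at most $l$ edges. If two edge nodes share the coordinate $(w,k)$, both contain $w$, and their other endpoints are both joined to $k$. Since $\Gamma$ is connected, all rows lie in one component of $\Lambda$, and so do all columns. Hence $\Lambda$ has at most two components and $a+q-2\le l$. As $p\to0$ and $r\to\infty$, a class survives only if its edges form a tree, $l=a+q-2$, and each variable occurs exactly twice.

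In a surviving class, no entry of $\tilde J$ occurs exactly once. Suppose that the entry at $(\{w_0,w_1\},(w_0,k))$ does. The second occurrence of $\xi_{w_1,k}$ is then a single entry at a coordinate $(w_2,k)$ with $w_2\ne w_0$. By parity, that coordinate has another single entry, on an edge $\{w_2,w_3\}$ with $w_3\ne w_1$. Repeating this gives an infinite nonbacktracking walk in a finite tree, which is impossible.

Thus $\Gamma$ has $l$ doubled links, and connectivity gives $b+q'-1\le l=b+q-1$. So $q'=q$ and $\Gamma$ is a doubled tree. Conversely, for a doubled tree, count the assignments with distinct indices and a new endpoint on each new edge, starting from a root edge. The root cancels the factor $1/N$. A coordinate node offers two endpoints and about $r$ indices, with total weight tending to $\delta_1+\delta_2$. A further edge node at $w$ has total weight tending to $d_w/d_w=1$. The limit is $\delta^{q'}$.

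For the variance, assignments on disjoint vertex sets are independent. For overlapping pairs, the edges form a connected graph and $\Lambda$ has at most four components. The count \eqref{count}, with one more factor $1/N$, is then $O(r/n)$. This proves the claim.

\textbf{Step 2: an auxiliary iteration.} Let $\delta\neq\kappa$ and $\nu=\max\{\delta,\kappa\}$. Let $\pi$ be a truncation of the Hermite series of $\clip_\alpha$, of degree at least one. Put
\[
\varphi(g,\sigma)=b\sigma+(1-\sigma^2)\pi(g),\qquad\text{where }b>0\text{ solves }\ \rho b^2+(1-\rho)\E\pi(\zeta)^2=\nu^2/\delta .
\]
By \eqref{alpha}, $\E\partial_g\varphi=\kappa$ and $\E(\partial_g\varphi)^2\le\kappa$. Also $b^2\ge\alpha^2+(\nu^2/\delta-\kappa)/\rho$, so $b-\alpha$ is bounded below by a positive number independent of $\pi$. Starting from $g^0$ and $x^0=0$, define
\be\label{amp}
z^t=\varphi(g^t,\sigma),\qquad x^{t+1}=(\kappa x^t-\tilde J^\top z^t)/\nu,\qquad g^{t+1}=\tilde Jx^{t+1}+(\delta/\nu)z^t .
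\ee
For a Gaussian matrix, this is a polynomial AMP iteration with its memory coefficients set to their limits. Its state evolution \cite[Secs.~4 and 5]{BLM} is as follows. Let $\Psi(\varrho)=\delta\nu^{-2}\E\varphi(\zeta,\sigma)\varphi(\zeta',\sigma)$ for standard normals $\zeta,\zeta'$ with correlation $\varrho$, so that $\Psi(1)=1$. Let $\varrho_0=0$ and $\varrho_t=\Psi(\varrho_{t-1})$. For fixed $t\ge1$, the empirical moments of $(g^t,g^{t+1},\sigma)$ converge to those of two standard normals with correlation $\varrho_t$ and an independent $\sigma$. Moreover, $\|x^{t+1}-x^t\|^2/N\to2(1-\varrho_t)$.

Each $x^t$ is $\tilde J^\top$ times a linear combination of earlier $z^s$. So all these quantities are linear combinations of the $t_H(K)$, and Step 1 gives the same limits for $\tilde J$. The limit laws are determined by their moments, so the convergence extends to continuous test functions of polynomial growth. The power series of $\Psi$ has nonnegative coefficients and $\Psi'(1)\le\delta\kappa/\nu^2<1$. Hence $\varrho_t\to1$.

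\textbf{Step 3: conclusion.} If $\delta<\kappa$, then $\tilde J^\top z^t=\kappa(x^t-x^{t+1})$. The matrix $Z=\sigma+(1-\sigma^2)\clip_\alpha(g^t)/b$ on $\Omega$ belongs to $\cB$, and w.h.p.
\[
b\|\tilde J^\top Z\|/\sqrt N\le\sqrt{2(1-\varrho_t)}+C\|\pi-\clip_\alpha\|_{L^2}+o(1).
\]
The right side is arbitrarily small when $t$ and the degree of $\pi$ are large.

If $\delta>\kappa$, then $z^t-g^{t+1}=-\tilde Jx^{t+1}$ is the restriction to $\Omega$ of a tangent vector $T$. For large $t$ and large degree, the limit of $D(T)/N$ is arbitrarily close to $(1-\rho)\E|\soft_\alpha(\zeta)|-\rho b=\rho(\alpha-b)<0$. \qed

\section{Proof of Lemma \ref{lem:sharp}}\label{app:sharp}
We use two facts from \cite{ALMT}. The descent cone of the $\ell_1$ norm at a vector in $\R^d$ with $(\rho+o(1))d$ nonzeros has statistical dimension $(1-\kappa+o(1))d$. A convex cone meets a uniformly random subspace only at zero, with probability $1-e^{-\Omega(d)}$, if their statistical dimensions sum to at most $(1-c)d$.

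\textbf{Step 1: a bound at every vertex.} Let $\Delta=\min_{Z\in\cB}\|J^\top Z\|_{2,\infty}$. We show that $\E\Delta=o(r)$.

Since $\delta_w<\kappa$, the two facts apply to the range of $\Xi_w$. W.h.p., for every $w$, the point $a=0$ minimizes $\|\sigma_w-\Xi_wa\|_1$, where $\sigma_w$ lists the signs at $w$. So there is a vector $\hat z_w$ that obeys the constraints of $\cB$ at $w$ and satisfies $\Xi_w^\top\hat z_w=0$.

Fix $\eps>0$. For small $\eps'>0$, w.h.p.\ every set of $s\le\eps'n$ vertices spans at most $\eps rs/4$ edges. Indeed, the failure probability is at most $\sum_s[(Cn/s)(Cs/\eps n)^{\eps r/4}]^s=o(1)$.

Take $Z$ from Lemma \ref{lem:amp}. The set $\mathcal S_0$ of vertices with $\|\Xi_w^\top z_w\|>\eps r$ has size $o(n)$. Enlarge it by repeatedly adding a vertex that has more than $\eps r$ neighbors in the current set. By the edge bound, this stops at a set $\mathcal S$ of size at most $2|\mathcal S_0|$. Repeatedly removing a vertex of least degree orders $\mathcal S$ so that each vertex has at most $\eps r$ later neighbors. In this order, overwrite $z_w$ by $\hat z_w$.

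At a vertex of $\mathcal S$, at most $\eps r$ entries change after its own turn. At any other vertex, at most $\eps r$ entries change in all. The new matrix is in $\cB$, so $\Delta\le\eps r+2\sqrt{\eps r}\max_w\|\Xi_w\|\le C\sqrt\eps\,r$ w.h.p. Finally, $\Delta\le\max_w\|\Xi_w\|\sqrt{\deg w}$ has second moment $O(r^2)$, and thus $\E\Delta=o(r)$.

\textbf{Step 2: trading clean entries for outliers.} Fix a small $\eps>0$ and generate $\Omega$ in two stages. First, each position is an observed outlier with probability $\rho p$, and an observed clean entry with probability $(1-\rho-\eps)p$. Call this set $\Omega'$ and its derivative $D'$. Next, each $e\notin\Omega'$ becomes a clean entry if $\chi_e=1$, where the $\chi_e$ are Bernoulli with mean $p'=\eps p/(1-(1-\eps)p)$. Then $D(T)=D'(T)+\sum_{e\notin\Omega'}\chi_e|T_e|$.

Let $\chi'$ be an independent copy of $\chi$. With suprema over $\|T\|_\circ\le1$ and sums over $e\notin\Omega'$,
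\begin{align*}
\E\sup\Big\{p'\sum|T_e|-D(T)\Big\}&\le\E\sup\Big\{\sum(\chi_e'-\chi_e)|T_e|-D'(T)\Big\}\\
&\le\E\sup\Big\{\sum(\chi_e'-\chi_e)T_e-D'(T)\Big\}.
\end{align*}
The first inequality is Jensen's. The second is the contraction principle for the random signs of $\chi'-\chi$, which holds with an arbitrary additive term \cite{MZ}.

The last expression in braces is $-D''(T)$ for a new instance of the model, in which the nonzero $\chi'_e-\chi_e$ are extra outlier signs. Its parameters tend to $\rho''=(\rho+2\eps)/(1+\eps)$ and $\delta''=\delta/(1+\eps)$. By continuity, $\delta''<\kappa(\rho'')$ for small $\eps$. By \eqref{D} and Step 1, the last expectation is at most $\E\Delta''=o(r)$. The first supremum is nonnegative, so Markov's inequality applies. By \eqref{Jbound}, $p'\|\cP_{\Omega'}T\|_1=o(r)\|T\|_\circ$. Therefore, w.h.p.,
\be\label{almost}
D(T)\ge\eps p\|T\|_1-o(r)\|T\|_\circ\qquad\text{for all tangent }T .
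\ee

\textbf{Step 3: $\|T\|_1\ge cn\|T\|_\circ$.} Fix a large $K$. Gaussian concentration and a net of size $e^{O(r)}$ show that w.h.p.\ $\|\soft_K(V^*a)\|^2\le n/K^4$ for all $\|a\|\le1$. Hence $\|\clip_K(V^*a)\|^2\ge3n/4$ for unit $a$. The same holds for $U^*$. Using it with one fixed value of $K$ gives $\|U^*a\|_1\ge c'm\|a\|$ for an absolute constant $c'>0$.

Write $T=T(A,B)$ with $\|A\|_{2,1}$ minimal. Optimality over $A+U^*G$ gives subgradients $\hat a_i$ of the Euclidean norm at the rows $a_i$ with $\sum_iu_i\hat a_i^\top=0$. Put $t_{ij}=\hat a_i^\top v_j$. Call column $j$ bad if $\sum_i\soft_K(t_{ij})^2>m/K$. There are at most $n/K^3$ bad columns. Let $Y_{ij}=\clip_K(t_{ij})$ on good columns and $Y_{ij}=0$ on bad ones.

Since $t\,\clip_K(t)\ge\clip_K(t)^2$, we have $\langle Y,AV^{*\top}\rangle\ge(\frac34-\frac1K)n\|A\|_{2,1}$. On a good column, $\sum_iY_{ij}u_i=-\sum_i\soft_K(t_{ij})u_i$ has norm at most $2m/\sqrt K$. This and the triangle inequality give, respectively,
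\[
K\|T\|_1\ge\tfrac n2\|A\|_{2,1}-\tfrac{2m}{\sqrt K}\|B\|_{2,1},\qquad \|T\|_1\ge c'm\|B\|_{2,1}-2n\|A\|_{2,1}.
\]
Add five times the first to the second and take $\sqrt K\ge20/c'$. This proves Step 3. Since $pn\asymp r$, \eqref{almost} proves the lemma. \qed

\section{Proof of Lemma \ref{lem:local}}\label{app:local}
For $x=(A,B)$, let $\mathcal Q(x)=\|\cP_\Omega(AB^\top)\|_1$.

\textbf{Step 1: the quadratic term.} For each $\eps>0$ there is $\eta'>0$ such that w.h.p.
\be\label{quad}
\mathcal Q(x)\le\eps r\|x\|_{2,1}\quad\text{whenever }\|x\|_{2,\infty}\le\tau:=5\sqrt r\ \text{ and }\ \|x\|\le\eta'\sqrt n .
\ee
The mean satisfies $p\|AB^\top\|_1\le p\sqrt n\|B\|\|A\|_{2,1}\le C\eta'r\|x\|_{2,1}$. By symmetrization and contraction \cite[Ch.~11]{BLMbook}, the expected supremum of the centered ratio $\mathcal Q(x)/\|x\|_{2,1}$ is at most $4\E\sup|\langle Y,AB^\top\rangle|/\|x\|_{2,1}$. Here $Y$ has independent random signs on $\Omega$ and zeros elsewhere.

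Grothendieck's inequality bounds $|\langle Y,AB^\top\rangle|$ by $C\max f^\top Yg$, where $|f_i|=\|a_i\|$ and $|g_j|=\|b_j\|$. If $\|x\|_{2,1}<\tau$, the ratio is at most $C\tau$. Otherwise put $s=\lceil\|x\|_{2,1}/\tau\rceil\le C\eta'n$. Then $f/\tau$ and $g/\tau$ are convex combinations of $\{0,\pm1\}$-vectors with at most $s$ nonzeros. By Bernstein's inequality and a union bound, with probability $1-n^{-9}$, all such pairs for all $s$ have bilinear form at most $Cs(\sqrt{ps\log(Cn/s)}+\log n)$. So the expected supremum is at most
\[
Cr\sqrt{\eta'\log(1/\eta')}+C\sqrt r\log n,
\]
and $\sqrt r\log n=o(r)$. The summands of the ratio are bounded by $\tau$ and have total variance $O(\tau r)$. The supremum thus has variance $O(\tau r)=o(r^2)$ \cite[Ch.~11]{BLMbook}, and \eqref{quad} follows.

\textbf{Step 2: the chart.} The iteration commutes with orthogonal maps, so take $O=I$ and write $W=U^0$. Let $\Gamma=(W^\top U^*)^{-1}W^\top W=I+O(\eta)$. For small $\eta$, the factorization $\bar y=(U^*\Gamma,V^*\Gamma^{-\top})$ of $X^*$ lies in $\cC$. For $y=(U,V)\in\cC$, put $A=U\Gamma^{-1}-U^*$, $B=V\Gamma^\top-V^*$, $x=(A,B)$ and $T=T(x)$. Then $W^\top A=0$, $\|x\|\le3\sqrt{\eta n}$ and $\|x\|_{2,\infty}\le4\sqrt r$. We claim that, for $\eta$ small given $\eps$,
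\be\label{chart}
\|x\|_F\le C\|T\|_\circ,\qquad \mathcal Q(x)\le C(\eps+\sqrt\eta)\,r\|T\|_\circ .
\ee

Write $x=x'+(U^*G',-V^*G'^\top)$, where $x'=(A',B')$ has $\|x'\|_{2,1}=\|T\|_\circ=:m\ell$. The identity $G'=-(W^\top U^*)^{-1}W^\top A'$ gives the first bound.

For the second, let $I_k=\{i:\|a_i'\|\le2^k\ell\}$. Its complement has at most $2^{-k}m$ elements, so the sixth-moment condition gives $\|W_{I_k^c}\|\le C\sqrt m\,2^{-k/3}$. For all $k$ at least some constant $k_0$, the matrix $W_{I_k}^\top U^*_{I_k}/m$ is within $\frac12$ of the identity. Define $G_k=(W_{I_k}^\top U_{I_k}^*)^{-1}W_{I_k}^\top A_{I_k}$. Then
\[
\|G_k\|\le C\sqrt\eta\,2^{-k/3},\qquad\|G_k-G'\|_F\le C\ell\,2^{k/6}.
\]
The first estimate uses $W_{I_k}^\top A_{I_k}=-W_{I_k^c}^\top A_{I_k^c}$. For the second, if $\|Y\|_F=1$, then Minkowski's inequality gives $\sum_i\|Y^\top w_i\|^6\le20m$, and H\"older's inequality gives
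\[
\sum_{i\in I_k}w_i^\top Ya'_i\le(20m)^{1/6}\Big(\sum_{i\in I_k}\|a_i'\|^{6/5}\Big)^{5/6}\le Cm\ell\,2^{k/6}.
\]
The Schatten 4-norm satisfies $\|\cdot\|_{S_4}^2\le\|\cdot\|\,\|\cdot\|_F$, so $\|G_k-G_{k+1}\|_{S_4}^2\le C\sqrt\eta\,\ell\,2^{-k/6}$. Since $G_k\to0$, the matrix $G=G_{k_0}$ satisfies $\|G^2\|_F\le\|G\|_{S_4}^2\le C\sqrt\eta\,\ell$.

Let $x''=(A'',B'')=x-(U^*G,-V^*G^\top)$. It satisfies the conditions in \eqref{quad}, and $\|x''\|_{2,1}\le m\ell+Cm\|G-G'\|_F\le Cm\ell$. Moreover,
\[
AB^\top=A''B''^\top+T(-A''G-U^*G^2,\ B''G^\top).
\]
Apply \eqref{quad} to the first term. Apply \eqref{Jbound} to the second, using $\|U^*G^2\|_{2,1}\le Cm\|G^2\|_F$. This proves \eqref{chart}.

\textbf{Step 3: continuation.} The Huber loss $\Phi_\gamma(X)=\min_S\{\frac1{2\gamma}\|\cP_\Omega(X+S-M)\|_F^2+\|S\|_1\}$ is convex, and $\Phi-\gamma|\Omega|/2\le\Phi_\gamma\le\Phi$. Let $\nabla$ be the gradient of $(U,V)\mapsto\Phi_\gamma(UV^\top)$ at $y\in\cC$. Then $\|\nabla\|_F\le C\sqrt{n|\Omega|}\le n^2$.

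We have $UV^\top=X^*+T+AB^\top$. The linearization of the product at $y$, evaluated at $\bar y$, equals $X^*-AB^\top$. Convexity, Lemma \ref{lem:sharp} and \eqref{chart} give, for small $\eps,\eta$ and large $n$,
\begin{align*}
\langle\nabla,y-\bar y\rangle&\ge\Phi_\gamma(UV^\top)-\Phi_\gamma(X^*-AB^\top)\\
&\ge D(T)-2\mathcal Q(x)-\gamma|\Omega|/2\ \ge\ \|y-\bar y\|_F-n^2\gamma/4 .
\end{align*}
Let $R_k=n^2\gamma_k$, $h=n^{-4}$ and $e_k=\|(U^k,V^k)-\bar y\|_F$. The algorithm takes the step $-hR_k\nabla$, so the exact projection gives
\[
e_{k+1}^2\le e_k^2-2hR_k(e_k-R_k/4)+hR_k^2 .
\]
The right side is convex in $e_k$. For $e_k\in[0,R_k]$ it is at most $(1-h/2)R_k^2\le(1-h/4)^2R_k^2$. Thus $e_{k+1}\le R_{k+1}$, even with a projection error of $hR_k/8$. Since $e_0\le R_0$, induction gives $\|U^kV^{k\top}-X^*\|_F\le C\sqrt n\,e_k\le n^3\gamma_k$. \qed

\section{Proof of Lemma \ref{lem:seed}}\label{app:seed}
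In this appendix and the next, $d_w$ and $\delta_w$ refer to $\Omega_0$. Thus $\delta_1+\delta_2<\kappa$ and $\beta_w=\kappa/\delta_w$. Let $s$ have the law of $S^*_{ij}/\sqrt r$.

We pass between the graph and the tree model as follows. Since $r^{O(\log r)}=n^{o(1)}$, breadth-first exploration couples the radius-$O(\log r)$ neighborhoods of two given vertices to independent trees, except with probability $n^{-1+o(1)}$. All the statistics below have every fixed moment $n^{o(1)}$. By Cauchy--Schwarz, their expectations and covariances differ from the tree values by at most $n^{-1/2+o(1)}$. Chebyshev's inequality then gives:
\begin{quote}
(T) For any $r^{O(1)}$ such local statistics, w.h.p.\ all their averages over rows, or over columns, are within $n^{-1/5}$ of their tree means.
\end{quote}

\textbf{Step 1: the kernel.} Let $h(y)=\E\,\clip_\alpha(y+s)$, an odd function. Let $\cK$ be the self-adjoint operator on $L^2(N(0,I_r))$ with kernel $k(u,v)=\sqrt r\,h(u^\top v/\sqrt r)$.

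For fixed $u$, expand $k$ in Hermite polynomials of $u^\top v/\|u\|$. The linear term is $\kappa_uu^\top v$, where $\kappa_u=\PP(|s+\zeta\|u\|/\sqrt r|\le\alpha)$. Put $\kappa'=\PP(|s+\zeta|\le\alpha)\ge\kappa$. As $|\kappa_u-\kappa'|\le C|\|u\|/\sqrt r-1|$, the kernel $(\kappa_u-\kappa')u^\top v$ has operator norm $O(r^{-1/2})$. The remainder $k_3$ has degrees at least three, so $|\E_vk_3(u,v)k_3(u',v)|\le r\alpha^2|\cos\angle(u,u')|^3$. Its operator therefore satisfies $\|\cK_3\|^4\le r^2\alpha^4\E\cos^6\angle(u,u')=O(1/r)$.

So $\cK$ is within $o(1)$ of $\kappa'$ times the projection onto linear functions. It has $r$ eigenvalues $\kappa'+o(1)$, and the others are $o(1)$. Project the $r$ coordinate functions onto the top spectral subspace and normalize them, obtaining $f:\R^r\to\R^r$. Since $\cK$ commutes with orthogonal maps, $f(Ou)=Of(u)$. The matrices $\E ff^\top$ and $\E f(\cK f)^\top$ are invariant under conjugation, hence scalar. Consequently
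\[
\E ff^\top=I,\qquad\cK f=\mu f,\qquad\mu\ge\kappa-o(1),\qquad\E\|f(u)-u\|^2=o(r).
\]
The coordinates of $f=\cK f/\mu$ are bounded by $C\sqrt r$. Put $\bar\cK=\cK/\mu$.

\textbf{Step 2: path sums.} In the tree model, give an $\Omega_0$-edge $e$ from a parent $w$ to its child the weight $\sqrt r\phi_e/(\mu d_w)$. Let $\omega_w$ be the product of the weights from the root $o$ to $w$. Define $\cT_lF=\sum_{\mathrm{depth}(w)=l}\omega_wF(\xi_w)$. Fix $\theta\in(\max_w\delta_w/\kappa,1)$.

If $\|\xi_w\|^2\le r+r^{2/3}$, then \eqref{worst} bounds the expected sum of the squared weights from $w$ to its children by $\delta_w/\kappa+o(1)$. For all other $\xi_w$, which have probability $o(1)$, that sum is $O(1)$. Let $\Lambda(\xi)$ equal $1$ in the first case and a large constant in the second. Each generation multiplies $\E[\sum\omega_w^2\Lambda(\xi_w)\mid\xi_o]$ by at most $\theta$. Hence $\E[\sum_{\mathrm{depth}(w)=l}\omega_w^2\mid\xi_o]\le C\theta^l$.

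The sequence $\cT_l\bar\cK^{t-l}F$, $0\le l\le t$, is a martingale over the generations. The variance formula for Poisson sums gives
\be\label{mart}
\E[\cT_tF\mid\xi_o]=\bar\cK^tF(\xi_o),\qquad\mathrm{Var}(\cT_tF\mid\xi_o)\le C\sum_{l=1}^t\theta^l\|\bar\cK^{t-l}F\|_{L^2}^2 .
\ee
So $\cT_t$ has norm $O(1)$ between the $L^2$ spaces, and norm $O(\theta^{t/2})$ on functions orthogonal to the coordinates of $f$.

For a column root with latent vector $v$, put $\tilde v=\cT_tf$. The law of $(v,\tilde v)$ is orthogonally invariant. We have $\E f(v)\tilde v^\top=I$ and $\E\tilde v\tilde v^\top=c_1I$ with $1\le c_1\le C$. Applying \eqref{mart} to $F=v^\top f/\|v\|$, with $v$ fixed, shows that $v^\top\tilde v/r\to1$ in probability. Define
\[
a^\circ=\nor(\tilde v/\sqrt{c_1}+g^\circ),\qquad g^\circ\sim N(0,I_r)\ \text{independent}.
\]
The vector being normalized has mean squared norm $2r$. Its cosine with $v$ is therefore positive w.h.p., and is at least a constant with probability $\frac12-o(1)$. This proves parts 2 and 3, with $c_0$ independent of $t$.

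\textbf{Step 3: the power iteration.} Rescaling does not change $Q$, so let $P$ use the weights of Step 2. Let $Y=\sqrt r\phi/(\mu n)$, defined at all positions, and let $Y_l=\cP_{\Omega_l}(Y)/p_1$. With $f$ applied to rows, put
\[
\tilde V=Pf(U^*),\qquad H=PY,\qquad H_0=\tilde Vf(V^*)^\top/n,\qquad\vartheta=r^2\theta^t .
\]
Choose the least odd $t$ with $\vartheta\le r^{-2K-6}$. We claim that w.h.p.
\be\label{three}
\|P\|_F^2\le\vartheta n,\qquad\|H-H_0\|_F^2\le\vartheta,\qquad\|HP\|_F^2\le r^2 .
\ee
The first bound follows from Step 2. For the others, note that $nY_{ij}$ equals $k(u_i,v_j)/\mu$ plus conditionally independent centered noise of variance $O(r)$. In the tree model, $n(H-H_0)_{jj'}$ is $\cT_t$ applied to $k(\cdot,v_{j'})/\mu-f(\cdot)^\top f(v_{j'})$, plus noise. That function is orthogonal to the coordinates of $f$ and has squared norm $O(r)$. The second moment is thus $O(r\theta^t)$. Reversing a path changes its weight by a bounded factor. So $n(HP)_{ji}$ is a bounded multiple of $(\cT_t\otimes\cT_t)k$ on two independent trees, plus noise, and has second moment $O(r)$. Markov's inequality proves \eqref{three}.

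By (T), the matrices $f(V^*)^\top\tilde V/n$, $f(V^*)^\top f(V^*)/n$ and $\tilde V^\top\tilde V/(c_1n)$ are $I+O(n^{-1/6})$. Hence $\|H_0^l\|\le C$ for $l\le L$. Since $L=o(\sqrt r)$, expanding $H^l$ around $H_0^l$ gives $\|H^l-H_0^l\|=o(1)$.

Condition on $U^*,V^*,S^*,\Omega_0$. The $Y_l$ are then independent and have mean $Y$. Their entries are independent with variance at most $CL/n$. Let $N_l=PY_l\cdots PY_1$ and $N_0=I$. The terms of
\[
N_l-H^l=\sum_{k=1}^lH^{l-k}P(Y_k-Y)N_{k-1}
\]
are martingale differences. For a fixed matrix $X$, with $e_l=\E\|N_lX\|_F^2$, \eqref{three} yields
\be\label{rec}
\E\|(N_l-H^l)X\|_F^2\le CL\vartheta\,e_{l-1}+\frac{CLr^2}{n}\sum_{k<l-1}e_k .
\ee
First take $X=I$. As $\|H^l\|_F^2\le Cr$ for $l\ge1$, induction gives $e_l\le ne^{-l}+r^3$. In particular $e_{L-1}\le2r^3$.

Next take $X=\tilde V(\tilde V^\top\tilde V)^{-1/2}$. Now \eqref{rec} gives $e_l\le Cr$ and then $\|N_LX-X\|=o(1)$ w.h.p. So the $r$-th singular value of $N_L$ is at least $\frac12$. Furthermore,
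\[
(I-XX^\top)N_L=(I-XX^\top)\big[(H-H_0)+P(Y_L-Y)\big]N_{L-1}
\]
has expected squared Frobenius norm at most $CL\vartheta r^3$. Therefore, w.h.p., $\|(I-XX^\top)Q\|_F^2\le\vartheta r^4$, and some orthogonal $O$ satisfies
\[
\|\sqrt n\,QO-\tilde V/\sqrt{c_1}\|_F^2\le Cnr^{-2K-2}.
\]

Finally, condition on everything except the $g_j$. For each $j$ independently, maximally couple $O^\top(\sqrt nQ_{j\cdot}+g_j)$ with $\tilde v_j/\sqrt{c_1}+g_j^\circ$. Both are Gaussian with identity covariance, so they differ with probability at most the distance between their means. The expected number of differences is $O(nr^{-K-1})$. The $g_j^\circ$ are conditionally standard normal, hence independent of the instance. This proves part 1. \qed

\section{Proof of Lemma \ref{lem:mp}}\label{app:mp}
We first run the algorithm in the tree model with the seeds $a^\circ_j$. Say that a message $a$ sent by $w$ has \emph{quality} $q$ if two conditions hold. The law of $(\xi_w,a)$ is orthogonally invariant. Every subsequence has a further subsequence along which $\cos\angle(\xi_w,a)$ tends in probability to a constant at least $\sqrt q$.

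Consider a vertex with latent vector $u$, whose children have latent vectors $v_k$ and send messages $a_k$. The pairs $(v_k,a_k)$ are i.i.d. They are independent of $u$ and of the outliers $s_k$ in $y_k=u^\top v_k/\sqrt r+s_k$. All updates commute with orthogonal maps, so invariance is preserved. It gives the representation
\be\label{rep}
a_k=c_k\,\nor(v_k)+(1-c_k^2)^{1/2}\,\nor(g_k^\perp).
\ee
Here $c_k=\cos\angle(v_k,a_k)$, and $g_k^\perp$ is the component orthogonal to $v_k$ of an independent standard normal vector $g_k$. We pass to a subsequence along which the law of $s$ converges on $[-\infty,\infty]$.

\textbf{Step 1: the first round.} Let $d'\asymp r$ be the number of seed children, and let $h=\sum_k\clip_\alpha(y_k)a_k$. By \eqref{rep}, the components of $v_k$ and $a_k$ along $u$ are asymptotically standard normal with correlation $c_k$. The law of large numbers and Gaussian integration by parts show that the component of $h$ along $u$ is
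\[
d'\big(\E c_k\cdot\PP(|s+\zeta|\le\alpha)+o(1)\big).
\]
Given $u$ and the scalars $(y_k,u^\top a_k)$, the components of the $a_k$ orthogonal to $u$ have independent uniform directions. So the rest of $h$ has squared norm $d'r(\E\,\clip_\alpha(s+\zeta)^2+o(1))$. By \eqref{worst} and Lemma \ref{lem:seed}, the message has a quality $q^{(1)}\in(0,1)$ that depends on neither $t$ nor the outlier law.

\textbf{Step 2: one update.} We show that inputs of quality $q$ give an output of quality $q_{j_{\max}}$. Let $c_k\to c\ge\sqrt q$ in probability.

First suppose that the inputs are $\bar a_k=cv_k+\sqrt{1-c^2}\,g_k$, with matrix $\bar W$, and that the outliers are bounded. Then $\bar W$ has independent $N(0,1/r)$ entries. Up to $o(\sqrt r)$ in norm, $y=c\bar Wu+\sqrt{1-c^2}\,g'+s$ with an independent standard normal vector $g'$. Algorithm \ref{alg:local} is generalized AMP with Lipschitz functions, up to scalars that converge by induction.

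Its state evolution \cite{Rangan,JM} says the following. Let $c'_j=\lim u^\top x^j/r$. The entries of $e^j$ have the limiting law of $s+\tau_j\zeta$, where $\tau_j^2=1-2\theta_jcc_j'+\theta_j^2$. The entries of $(u,h)$ have the limiting law of $(\zeta,\mu_j\zeta+\nu_j\zeta')$, where $\zeta'$ is an independent standard normal and
\[
\mu_j=\frac{c}{\delta_w}\PP(|s+\tau_j\zeta|\le\gamma_j),\qquad\nu_j^2=\frac1{\delta_w}\E\,\clip_{\gamma_j}(s+\tau_j\zeta)^2 .
\]
If $c_j'\ge\sqrt{q_j}$, then $0<(1-\theta_j)^2\le\tau_j^2\le1-\theta_j^2$. Now \eqref{worst} gives $\mu_j^2/\nu_j^2\ge\beta_wq/(1-qq_j)$, which means $c'_{j+1}\ge\sqrt{q_{j+1}}$.

For the actual inputs, \eqref{rep} gives $a_k-\bar a_k=\eps_kv_k+\eps_k'g_k$. W.h.p.\ these scalars are uniformly bounded and their mean square is $o(1)$. Gaussian operator norm bounds then give three facts: $\|W\|=O(1)$; $\|(W-\bar W)^\top z\|=o(\sqrt r)$ whenever $\|z\|_\infty\le\alpha$; and $\|W-\bar W\|=o(1)$ after deleting $o(r)$ rows. Since $z^j$ is bounded entrywise, the deleted rows change it by $o(\sqrt r)$. Since $\tau_j>0$, the residual law has no atom at $\pm\gamma_j$, so the two counts of zeros of $s^j$ differ by $o(r)$. By induction, the vectors $x^j$ and $z^j$ of the two runs differ by $o(\sqrt r)$.

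For unbounded outliers, truncate them at $\pm K$ in the Gaussian run. Undoing the truncation changes $z^j$ only where the Gaussian part of the residual exceeds $K-\alpha$ in absolute value. The limiting fraction of such entries tends to zero with $K$. The same induction applies, with $n\to\infty$ and then $K\to\infty$.

\textbf{Step 3: the qualities tend to one.} As $j_{\max}\to\infty$, the output $q_{j_{\max}}$ increases to the unique root $q'=F_w(q)\in(0,1)$ of
\[
\beta_wq(1-q')=q'(1-qq').
\]
The function $F_w$ is continuous, so the convergence is locally uniform on $(0,1)$. We claim that $F_2(F_1(q))>q$. Otherwise, with $q'=F_1(q)$, we would have $\beta_2q'(1-q)\le q(1-qq')$, and thus
\[
\frac1{\beta_1}+\frac1{\beta_2}\ge\frac{q/q'+q'/q-q-q'}{1-qq'}\ge\frac{2-q-q'}{1-qq'}\ge1 .
\]
This contradicts \eqref{beta}. The same argument applies to $F_1\circ F_2$. By continuity, alternating the two maps from $q^{(1)}$ drives the quality to one. So for any $\eps>0$, there are constants $k_{\max}$ and $j_{\max}$ for which all outputs have quality $1-\eps$.

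\textbf{Step 4: back to the graph.} Let $a$ be the output at $w$ in the tree model. By invariance, $\E(a-\xi_w)(a-\xi_w)^\top\preceq(2\eps+o(1))I$. Also $a$ is uniform on the sphere, so $\E(a^\top b)^6\le15$ for unit $b$. Apply (T) to the entries of these second and sixth moment tensors. The run on the graph with seeds $a_j^\circ$ has squared spectral error at most $3\eps(m+n)$ and satisfies the sixth-moment condition with constant $16$.

Take $K=k_{\max}+5$ in Lemma \ref{lem:seed}. A seed affects at most $(Cr)^{k_{\max}}$ outputs. After rotation by $O$, the actual outputs thus differ from those just analyzed at no more than $nr^{-4}$ vertices. All outputs have norm $\sqrt r$. These vertices add $o(\sqrt n)$ to the spectral error and $O(n/r)$ to the sixth moments. A small enough $\eps$ completes the proof. \qed

\section{Proof of Theorem \ref{thm3}}\label{app:convex}
The events used below do not depend on $\gamma$. Suppose that $X^*$ minimizes \eqref{convex}, and let $\tau=1/\gamma$. Then $Z/\tau$ is a subgradient of the nuclear norm at $X^*$ for some $Z\in\cB$. The normalized Gram matrices of $U^*$ and $V^*$ are $I+o(1)$, so
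\[
\|Z\|\le\tau,\qquad ZV^*=\tau\sqrt{n/m}\,U^*(I+o(1)),\qquad Z^\top U^*=\tau\sqrt{m/n}\,V^*(I+o(1)).
\]
For a row $i$, put $\hat z=z_i/\|z_i\|$ and $\varrho=\tau\sqrt{n/m}/\|z_i\|$. Since $\|\Xi_i\|\le C\sqrt r$, we get $\varrho\le C$ and $\|\Xi_i^\top\hat z-\varrho u_i\|=o(\sqrt r)$.

The vector $\hat z$ lies in the polar of the $\ell_1$ descent cone at $\sigma_i$. The statistical dimensions of a cone and its polar sum to the ambient dimension \cite{ALMT}. So the unit vectors of the polar have Gaussian width at most $\sqrt{(\kappa+o(1))pn}$.

Gordon's theorem \cite{Gordon} states that, for a standard Gaussian matrix $G$ with $r$ rows and a set of unit vectors of width $\omega$, we have $\min\|Gx\|\ge\sqrt{r-1}-\omega-s$ with probability at least $1-e^{-s^2/2}$. Apply it to $G=[\Xi_i^\top,-u_i]$ and the normalized vectors $(\hat z,\varrho)$. Take a union bound over the rows and over a fine grid of $\varrho\in[0,C]$. This gives $r(1+\varrho^2)\le\kappa pn+o(r)$. The same argument applies to columns. As $n/m\to\delta_2/\delta_1$, all rows $i$ and columns $j$ satisfy
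\[
\|z_i\|^2\ge\tau^2\Big(\frac{\delta_2}{\kappa-\delta_1}-o(1)\Big),\qquad\|z_j\|^2\ge\tau^2\Big(\frac{\delta_1}{\kappa-\delta_2}-o(1)\Big).
\]

A given row $i$ lies on a four-cycle of $\Omega$ with probability $O(r^4/n)=o(1)$. If it lies on none, then $x=Z^\top e_i$ satisfies
\[
\|Zx\|^2=\|z_i\|^4+\sum_jZ_{ij}^2(\|z_j\|^2-Z_{ij}^2)\ge\|x\|^2\big(\|z_i\|^2+\min_j\|z_j\|^2-1\big).
\]
Hence $\tau^2\ge\|z_i\|^2+\min_j\|z_j\|^2-1$. The outliers in row $i$ also force $\tau^2\ge\|z_i\|^2\ge\rho pn/2\to\infty$. Dividing by $\tau^2$ contradicts \eqref{sep}. \qed

\end{document}
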